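# The cost of compressing a noise-stable net on its whole domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Ge, Neyshabur and Zhang showed that a noise-stable ReLU net can be compressed on any $m$ given inputs. With the best possible cushions, a net of width $h$ shrinks from about $h^2$ parameters to about $h\log m$. We determine, up to powers of $\log h$, how far this extends as the $m$ inputs grow to fill the domain.

If the first $\ell$ layers are left intact, the optimal size of the rest is $\tilde\Theta(h\min\{\log m,h^{\alpha_\ell}\})$ bits, where $\alpha_0=1$ and $\alpha_\ell=1/(\ell+2)$ for $\ell\ge1$. So on the whole domain nothing beats parameter counting, even for nets that are stable at every input. Yet keeping one layer lowers the cost to $h^{4/3}$, and keeping two lowers it to $h^{5/4}$. The same exponents govern uniform convergence of the adversarial loss of the uncompressed net.

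## 1 Introduction

Many deep nets can be replaced by much shorter descriptions that behave the same way on the training data. It is less clear when a short description can capture the net itself, including its behavior on inputs that no sample will contain.

Arora, Ge, Neyshabur and Zhang (2018), henceforth AGNZ, give two compressions. The first truncates singular values. It is accurate at every input, but its size involves the product of the layers' spectral norms. The second, their main result, uses noise stability to avoid that product. It is accurate only on $m$ prescribed inputs, and its size grows with $\log m$ (their Lemma 3).

The remarks after their Theorem 2.1 point out what is lost. A compression that is accurate everywhere gives guarantees for the original net, while one that is accurate on the sample gives guarantees only for the compressed net. They suggest that stability on the entire domain could repair this.

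Suppose, then, that a net is stable at every input. Can one short description be accurate at all of them? With optimal cushions, the bounds I know of leave the answer anywhere between $h$ bits and $h^2$ bits. This paper finds the exponent, which depends on how many layers are exempt from compression.

| Layers kept | 0 | 1 | 2 | 3 | at least $\log h$ |
|---|---|---|---|---|---|
| Bits for the rest, up to logarithms | $h^2$ | $h^{4/3}$ | $h^{5/4}$ | $h^{6/5}$ | at most $h$ |

**Contributions of this paper.**

1. A compression of the upper layers that is accurate at all stable inputs at once (Section 4). Its size depends on the noise those layers tolerate and on the cushions beneath them. It does not depend on the number of inputs or their dimension.
2. Explicit nets showing that every exponent above is optimal (Section 5). They have all four AGNZ properties at every point of a Boolean cube. They also show that the factor $\log m$ is necessary until it reaches $h^{\alpha_\ell}$.
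3. Matching upper and lower bounds on adversarially robust generalization for the original net (Section 6).

The exponents come from a short calculation. A matrix of Frobenius norm one can pass on $n$ coordinates equally only by shrinking each by $\sqrt n$. Coordinates that start at size $n^{-1/2}$ therefore have size $n^{-(j+1)/2}$ in layer $j$. A stable net ignores noise of size about $h^{-1/2}$ per neuron. So only about $h^{1/(j+1)}$ bits of the input matter in layer $j=\ell+1$, and this number replaces $\log m$. The first layer is an exception because it reads the input before any shrinking.

**Other related works.** Nagarajan and Kolter (2019), Wei and Ma (2020), and Suzuki et al. (2020) bound the test error of uncompressed nets under other hypotheses. Wang et al. (2026) and Vaintrob and Hänni (2026) reduce the width of nets using Taylor expansions and mean-field structure, respectively. Golowich et al. (2018) show that a bounded product of Frobenius norms forces a nearly rank-one layer. Pour and Ashtiani (2022) use added noise to improve covering bounds for compositions.

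The distinction between guarantees for each input and for all inputs is familiar in sketching (Andoni et al., 2016). Optimality of the logarithm in Johnson–Lindenstrauss compression is due to Larsen and Nelson (2017) and Alon and Klartag (2017). I know of no earlier tight bounds for the question studied here.

Several of our tools are borrowed:

- Coding noisy weights goes back to Hinton and van Camp (1993). We use the random-index form of Havasi et al. (2019).
- Multiplying covering radii along a composition is classical (Carl and Stephani, 1990), as is chaining.
- Combining a coarse cover with a change of measure follows Yang and Barron (1999) and PAC-Bayes margin arguments (Langford and Shawe-Taylor, 2002).
- Voting over added Gaussian noise is randomized smoothing (Cohen et al., 2019).

**Notation:** A net of depth $d$ computes $x^i=A^i\phi(x^{i-1})$ and outputs the scalar $f(x)=x^d$. Here $\phi$ is the ReLU, except that $\phi(x^0)$ stands for the input $x$. There are no biases, although an input coordinate may be constant. The width is the largest dimension of a layer, including the input.

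The map from layer $i$ to layer $j$ is $M^{i,j}$. Its Jacobian at $x^i$, with $\phi'(0)=0$, is $J^{i,j}$, so $J^{i,j}x^i=x^j$. Vector norms are Euclidean. The Kolmogorov distance between two laws on $\mathbb R$ is the supremum distance between their distribution functions. A tilde hides powers of $\log h$, or of $\log q$ in statements about $q$. It never hides $\log m$.

## 2 Compression on Large Sets

We use the helper-string model of AGNZ and allow the lowest layers to be given to the decoder.

**Definition 1 (scheme).** A *$b$-bit scheme keeping $\ell$ layers* is a decoder that receives the architecture, the matrices $A^1,\dots,A^\ell$, a random helper string independent of the net, and a $b$-bit message. It returns a function $g$.

The scheme *$\gamma$-compresses $f$ on $S$* if, with probability at least $1/2$ over the helper string, some message gives $|g(x)-f(x)|\le\gamma$ for all $x\in S$. It does so *up to scale* if this holds with $\kappa g$ in place of $g$ for some $\kappa>0$.

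*Remarks:* (1) The set $S$ may be infinite. (2) As in AGNZ, neither encoding nor decoding has to be efficient, and $g$ need not be a net. (3) Kept layers model, for instance, a frozen feature extractor.

**Definition 2 (noise budget).** *Noise of level $q_i$* in layer $i$ adds independent $\mathcal N(0,\|A^i\|_F^2/q_i)$ variables to the entries of $A^i$. The layers above $\ell$ have *budget $q$ at accuracy $\gamma$ on $S$* if there are levels $q_{\ell+1},\dots,q_d$, with sum at most $q$, such that for each $x\in S$ the noisy output is within $\gamma$ of $f(x)$ with probability at least $3/4$.

This is the Gaussian counterpart of the error made by AGNZ's Algorithm 1 when it retains $q_i$ parameters. We always take $q\ge2$. It is convenient to set

$$B^i=\frac{\sqrt{q_i}\,A^i}{\|A^i\|_F},\qquad \kappa=\prod_{i>\ell}\frac{\|A^i\|_F}{\sqrt{q_i}}.\tag{1}$$

By homogeneity, the noisy net is $\kappa$ times the net with upper layers $B^i+G^i$, where the $G^i$ are standard Gaussian matrices. Such matrices are cheap to describe.

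**Lemma 1.** Let $P_\theta=\mathcal N(\theta,I)$ and let $E$ be measurable.

(a) $P_\theta(E)^2\le e^{\|\theta\|^2}P_0(E)$.

(b) If $P_\theta(E)\ge1/2$ and $b\ge2\|\theta\|^2+2$, then $2^b$ independent samples from $P_0$ include a point of $E$ with probability at least $1/2$.

*Proof.* Part (a) is Cauchy–Schwarz, since $dP_\theta/dP_0$ has second moment $e^{\|\theta\|^2}$ under $P_0$. In (b) it gives $P_0(E)\ge2^{-b}$, so all samples miss $E$ with probability at most $1/e$. ∎

### 2.1 Example 1: Linear classifiers

A unit vector in $\mathbb R^h$ has budget $O(1)$ at constant accuracy on the unit ball. Approximating its linear function on the whole ball takes $\Omega(h)$ bits, because there are $2^{\Omega(h)}$ well-separated unit vectors. This does not settle our question, since AGNZ's count is already at least $h$ for any net with a hidden layer of width $h$.

### 2.2 Example 2: The existing bound

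**Proposition 2.1.** If the layers above $\ell\ge0$ have budget $q$ at accuracy $\gamma$ on $S$, and $|S|\le m$, then $O(q\log 2m)$ bits $\gamma$-compress $f$ on $S$ up to the scale $\kappa$.

*Proof.* Draw $T=\lceil8\ln 2m\rceil$ independent copies of $(B^i+G^i)_{i>\ell}$. By Hoeffding's inequality and a union bound, their median output is accurate on all of $S$ with probability at least $1/2$. The copies form a sample from $P_\theta$ with $\|\theta\|^2\le Tq$. Let the helper string be the list in Lemma 1(b), and send the index of a successful entry. ∎

## 3 Noise Stability Properties

We recall the four AGNZ properties at a single input $x$. The *layer cushion*, *minimal interlayer cushion* and *activation contraction* are

$$\mu_i=\frac{\|x^i\|}{\|A^i\|_F\|\phi(x^{i-1})\|},\qquad 
\mu_{i\to}=\min_{i\le j\le d}\frac{\|x^j\|}{\|J^{i,j}\|_F\|x^i\|},\qquad 
c=\max_{i<d}\frac{\|x^i\|}{\|\phi(x^i)\|}.$$

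For the fourth, draw noise of level $K$ for every layer. The net has *interlayer smoothness $\rho$ at level $K$* if the following holds with probability at least $7/8$. For all $i<j$, and every change $\eta$ in $x^i$ caused by applying the noise to a subset of layers $1,\dots,i$,

$$\|M^{i,j}(x^i+\eta)-J^{i,j}(x^i+\eta)\|\le\frac{\|\eta\|\,\|x^j\|}{\rho\,\|x^i\|}.$$

AGNZ define smoothness using the noise of their Algorithm 1. Our upper bound needs the Gaussian version just given. Our lower-bound examples satisfy both versions.

One always has $\mu_i\le1$ and $c\ge1$, and a layer of width $h$ has $\mu_{i\to}\le h^{-1/2}$. We study nets that come close to these limits.

**Definition 3 (stable net).** Let $L\ge8$. A net of width at most $h$ and depth $d\le L$ is *$L$-stable at $x$* if:

- $1\le\|x\|\le L$, $\ |f(x)|\le L$ and $c\le L$;
- $\mu_i\ge1/L$ for $i<d$, and $\mu_i\mu_{i\to}\ge1/(L\sqrt h)$ for all $i$;
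- it has interlayer smoothness $3d$ at level $K=L^{15}h$.

At constant accuracy, AGNZ's count for such a net is $L^{O(1)}h\log(mh)$. The exponent 15 is only a convenient choice for the next lemma, which is their error analysis applied to Gaussian noise.

**Lemma 2.** If $f$ is $L$-stable at every point of $S$, then for every $\ell<d$ the layers above $\ell$ have budget $L^{16}h$ at accuracy $1/10$ on $S$, with all levels equal to $K$.

Let $b_\ell(h,L,m)$ be the least number of bits with which one scheme keeping $\ell$ layers can $\frac14$-compress every such net, on every set of at most $m$ inputs at which it is $L$-stable.

**Theorem 3.1 (main result).** Fix $\ell\ge0$ and $C\ge6\ell+14$, and let $L=\log^C h$. Uniformly for $h\le m\le\infty$,

$$b_\ell(h,L,m)=\tilde\Theta\big(h\min\{\log m,\ h^{\alpha_\ell}\}\big),\qquad
\alpha_\ell=\begin{cases}1,&\ell=0,\\ \frac1{\ell+2},&\ell\ge1.\end{cases}$$

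The next two sections give the two directions. Appendix A assembles the upper bound.

## 4 Compressing the Upper Layers

The upper bound uses only a noise budget and the cushions of the kept layers. Complete proofs are in Appendix B.

**Theorem 4.1.** Let $1\le\ell<d$ and $s\ge1$. Suppose the layers above $\ell$ have budget $q$ at accuracy $\gamma$ on $S$, and

$$0<\|A^i\|_F\|\phi(x^{i-1})\|\le\sqrt s\,\|\phi(x^i)\|\qquad\text{for all }x\in S,\ i\le\ell.\tag{2}$$

Put $k=\max\{s,(qs^\ell)^{1/(\ell+2)}\}$. A scheme keeping $\ell$ layers, depending only on $q,s,\ell$, $\gamma$-compresses $f$ on $S$ up to the scale $\kappa$ using

$$O(\ell\,q\,k\log^5q)\ \text{ bits}.$$

Condition (2) holds whenever $c/\mu_i\le\sqrt s$. For $\ell\ge\log_2q$ we have $k\le2s$, so above that depth the union bound over inputs costs very little.

The first ingredient says that cushions shrink the set of possible activations. Write $v(x)=\phi(x^\ell)/\|\phi(x^\ell)\|$.

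**Lemma 3.** There is an absolute constant $C_0$ such that, for every $t\ge1$:

(a) The image of a unit ball under a matrix $A$ is covered by at most $e^{C_0t}$ balls of radius $\|A\|_F/\sqrt t$.

(b) The vectors $v(x)$, over all $x$ satisfying (2), are covered by at most $e^{C_0\ell t}$ balls of radius $(s/t)^{\ell/2}$. The centers lie in the unit ball and depend only on $s,t$ and the kept layers.

The obvious next step is to round $v(x)$ to precision $q^{-1/2}$, where noise hides the rounding, and apply Proposition 2.1. For constant $s$ this costs $q^{1+1/\ell}$, which is no gain when $\ell=1$. To do better, we use the fact that Gaussian smoothing lets one sample serve a whole ball of inputs, at a price given by its squared radius.

**Lemma 4.** Let $\Gamma(\zeta,w)$ be a law on $\mathbb R$ depending measurably on a random object $\zeta$ and a vector $w$. Let $\zeta_1,\dots,\zeta_T$ be independent copies of $\zeta$. Fix a vector $z_0$ and numbers $\sigma>0$, $H\ge0$, $0<\varepsilon<1$. With probability at least $1-8\varepsilon^{-3}e^{H-T\varepsilon^2/2}$, the following holds for all $z$ with $\|z-z_0\|^2\le H\sigma^2$: the mixture

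$$\frac1T\sum_{t=1}^T\mathbb E_{w\sim\mathcal N(z,\sigma^2I)}\Gamma(\zeta_t,w)$$

is within Kolmogorov distance $2\varepsilon$ of its expectation.

The decoder still has to apply the unknown matrix $B=B^{\ell+1}$ to the fine part of $v(x)$. We split $v(x)$ into increments at geometrically decreasing scales. Fine increments are numerous, but they tolerate very noisy, and hence cheap, copies of $B$.

Set $R=\lceil\log_2(20\sqrt q)\rceil$. For $0\le r\le R$ put

$$t_r=4^rk,\qquad a_r=(s/t_r)^{\ell/2},\qquad T_r=\lceil C_1R^3\ell t_r\rceil,$$

where $C_1$ is a large absolute constant. Also put $\beta_0=1$, $\ \beta_r=2a_{r-1}$ for $r\ge1$, and $\tau_r=1/(\beta_r\sqrt{2R+2})$.

Let $\Psi_\omega(w)$ be the output when layer $\ell+1$ has pre-activation $w$ and the later layers have weights $\omega$. List $r$ consists of $T_r$ independent copies of $Z_r=B+\tau_rG$, with $G$ standard Gaussian. Each entry of list $0$ also contains an independent copy of $\omega=(B^i+G^i)_{i>\ell+1}$. A successful collection of lists will be transmitted using Lemma 1.

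> **Algorithm 1: Decode$(x)$**
>
> **Require:** the kept layers and lists $0,\dots,R$.
>
> 1. For each $r$, let $p_r$ be the center nearest to $v(x)$ in the cover of Lemma 3(b) with $t=t_r$.
> 2. Set $\delta_0=p_0$, $\ \delta_r=p_r-p_{r-1}$, and $\sigma_r^2=1-\sum_{i\le r}\tau_i^2\|\delta_i\|^2$.
> 3. Choose independent uniform entries $(Z_0,\omega),Z_1,\dots,Z_R$ from the lists, and $\xi\sim\mathcal N(0,I)$. Let $Y=\Psi_\omega\big(\sum_rZ_r\delta_r+\sigma_R\xi\big)$.
> 4. Return $\|\phi(x^\ell)\|$ times the smallest median of the law of $Y$.

Given the lists, this is a deterministic function of $x$. On inputs violating (2) we define it to be zero.

## 5 Nets That Resist Compression

Our examples store a table of $N$ sign vectors of length $n$. The input contains an address $z$ and a probe $y$, and the net reports the correlation between the probe and the addressed vector. The domain is the cube

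$$X=\big\{x(z,y)=(1,\ z,\ y/\sqrt n):\ z\in\{0,1\}^D,\ y\in\{\pm1\}^n\big\},\qquad N=2^D.$$

**Theorem 5.1.** Fix $\ell\ge0$ and let $h$ be large. There are $N=\tilde\Theta(h)$ with $N\le h/4$, a length $n=\tilde\Theta(h^{\alpha_\ell})$, an architecture of depth $\ell+2$ and width $h$, and matrices $A^1,\dots,A^\ell$ with the following property.

For every table $(u_z)_{z\in\{0,1\}^D}$ of vectors in $\{\pm1\}^n$, there are signs $\epsilon_z$ and a choice of the last two layers such that

$$f(x(z,y))=5+4\epsilon_z\frac{\langle u_z,y\rangle}{n}\qquad\text{on }X.\tag{3}$$

This net is $L$-stable at every point of $X$, for every $L\ge\log^{6\ell+14}h$.

For $\ell\ge1$, each stored bit moves a neuron by only about $(hn)^{-1/2}$, far below the tolerated noise. This is why $Nn$ bits fit in a layer of small Frobenius norm. The probe arrives just above the noise and sets the ReLU gates. When it matches the stored vector, the $n$ weak signals add up coherently. Appendix C gives the weights.

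**Proof of the lower bound in Theorem 3.1.** For fixed $u\in\{\pm1\}^n$, at most a fraction $2e^{-n/32}$ of sign vectors $y$ have $|\langle u,y\rangle|>n/4$. For large $n$, greedy selection therefore gives a code $\mathcal C\subset\{\pm1\}^n$ with

$$|\mathcal C|\ge2^{n/64+1},\qquad |\langle u,u'\rangle|\le n/4\ \text{ for distinct }u,u'\in\mathcal C.\tag{4}$$

Choose $\mathcal C'\subset\mathcal C$ of size $2^r$, where $r=\min\{\lfloor n/64\rfloor,\lfloor\log_2(m/(2N))\rfloor\}$. The set $S=\{x(z,\pm u):z\in\{0,1\}^D,\ u\in\mathcal C'\}$ has at most $m$ points. Consider the $2^{Nr}$ nets whose tables have entries in $\mathcal C'$.

Suppose the tables of $f$ and $f'$ differ at $z$, and let $u_z$ be the entry of $f$. At the two inputs $x(z,\pm u_z)$, the net $f$ takes the values $1$ and $9$, while $f'$ stays in $[4,6]$. No function $g$ can be within $1/4$ of both on $S$. This remains true with separate scale factors $\kappa,\kappa'$, since one input would force $\kappa>\kappa'$ and the other $\kappa<\kappa'$.

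These nets share their kept layers. So for each helper string, a $b$-bit scheme serves at most $2^b$ of them. Each must be served with probability at least $1/2$, which gives

$$b\ge Nr-1=\tilde\Omega\big(h\min\{\log m,h^{\alpha_\ell}\}\big).\qquad∎$$

The same constructions show that Theorem 4.1 has the right dependence on the cushions.

**Proposition 5.2.** For each fixed $\ell\ge1$ there is a constant $C$ such that the following holds for $\log^Cq\le s\le q$. Any scheme keeping $\ell$ layers that $\frac14$-compresses, up to scale, all pairs $(f,S)$ satisfying the hypotheses of Theorem 4.1 with $\gamma=1/10$ uses $\tilde\Omega(qk)$ bits.

## 6 Robust Generalization of the Original Net

Accuracy at all inputs matters when an adversary picks the input. Fix a finite domain $X$ of any size, a threshold $\theta$, and perturbation sets $U(x)\subseteq X$ with $x\in U(x)$. This is the setting of Attias et al. (2019) and Montasser et al. (2019). For examples $(x,\tau)$ with labels $\tau=\pm1$, let

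$$\mathrm{err}_\gamma(f)=\Pr\big[\exists x'\in U(x):\ \tau(f(x')-\theta)\le\gamma\big],$$

and let $\widehat{\mathrm{err}}_\gamma$ be its empirical version on $m$ samples.

**Corollary 6.1.** Take $\ell$ and $L$ as in Theorem 3.1. Fix the architecture and the first $\ell$ layers before sampling. With probability $1-\delta$, every net that is $L$-stable on all of $X$ satisfies

$$\mathrm{err}_0(f)\le\widehat{\mathrm{err}}_1(f)+\tilde O\left(\sqrt{\frac{h^{1+\alpha_\ell}+\log(1/\delta)}{m}}\right).$$

Conversely, there are a choice of these objects, a distribution, and $m_0=\tilde\Omega(h^{1+\alpha_\ell})$ such that every sample of size at most $m_0$ admits such a net with $\widehat{\mathrm{err}}_1(f)=0$ and $\mathrm{err}_0(f)\ge1/2$.

The proof is in Appendix D. The perturbation sets in the converse are built from a code and are not norm balls.

## 7 Conclusions

The AGNZ compression cannot be extended to the whole domain at its original size, even when all of its hypotheses hold everywhere. The obstruction lies in the lowest layers, and Theorem 3.1 gives the exact rate at which it fades with depth.

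These are worst-case results. The examples are constructed rather than trained, and the scheme takes exponential time. It would be interesting to reach the exponent $4/3$ with an efficient decoder, and to find the exponents in Corollary 6.1 for Euclidean perturbations.

## A Complete Proofs for Section 3

### A.1 Proof of Lemma 2

We follow the induction in AGNZ's Lemma 3. Fix $x\in S$ and put $\varepsilon=1/(10L)$. Let $x^j_{(i)}$ be the pre-activation in layer $j$ when layers $\ell+1,\dots,i$ are noisy. Outside the failure events counted below, we claim that

$$\|x^j_{(i)}-x^j\|\le\frac{i\varepsilon}{d}\|x^j\|\qquad\text{for all }j\ge i.$$

This is trivial for $i=\ell$. Suppose it holds for $i-1$. The input $u$ to layer $i$ then has norm at most $2\|x^{i-1}\|\le2c\|\phi(x^{i-1})\|$. Given the earlier noise, the new error is

$$e=x^i_{(i)}-x^i_{(i-1)}=\|A^i\|_F\|u\|\,\xi/\sqrt K,\qquad \xi\sim\mathcal N(0,I).$$

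By Markov's inequality for the squared norm, $\|J^{i,j}\xi\|\le3d\|J^{i,j}\|_F$ for all $j\ge i$, except with probability $1/(9d)$. In that case

$$\|J^{i,j}e\|\le\frac{6cd\,\|x^j\|}{\mu_i\mu_{i\to}\sqrt K}\le\frac{\varepsilon}{3d}\|x^j\|,$$

because $\sqrt K\ge180L^5\sqrt h$.

This proves the claim for $j=i$. In particular, both $x^i_{(i)}$ and $x^i_{(i-1)}$ are within $\varepsilon\|x^i\|$ of $x^i$. Applying smoothness to each gives, for $j>i$,

$$\|x^j_{(i)}-x^j_{(i-1)}-J^{i,j}e\|\le\frac{2\varepsilon}{3d}\|x^j\|.$$

This completes the induction. The output error is at most $\varepsilon L=1/10$, and the total failure probability is at most $1/9+1/8<1/4$. ∎

### A.2 The upper bound in Theorem 3.1

We may assume $\ell<d$. We may also assume $|f|>1/4$ somewhere on $S$, since otherwise one bit tells the decoder to return zero.

*The scale.* Let $\Pi=\prod_{i\le d}\|A^i\|_F$. For $x\in S$, the cushion and contraction bounds give

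$$|f(x)|\le\Pi\|x\|\le|f(x)|\prod_i(c/\mu_i)\le E,\qquad E:=L(L^2\sqrt h)^d.$$

Thus $\Pi\in[1/(4L),E]$, and $\tilde O(1)$ bits specify it to relative error $1/(10L)$. Together with $K$ and the kept layers, this determines $\kappa$ to the same relative error. Accuracy $1/10$ up to the scale $\kappa$ or $\Pi$ therefore yields accuracy $1/4$.

*The weights.* Lemma 2 gives budget $q=L^{16}h$, so Proposition 2.1 gives $\tilde O(h\log m)$ bits. For $\ell\ge1$, condition (2) holds with $s=L^4$, and Theorem 4.1 gives $\tilde O(h^{1+1/(\ell+2)})$ bits.

For $\ell=0$, round each entry of each $A^i/\|A^i\|_F$ toward zero to a multiple of $1/(10dhE)$. Each normalized matrix moves by at most $1/(10dE)$ in Frobenius norm, and its norm stays at most one. Replacing the layers one at a time changes the output by at most $\Pi\|x\|/(10E)\le1/10$ in total. This takes $\tilde O(h^2)$ bits. ∎

## B Complete Proofs for Section 4

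### B.1 Proof of Lemma 3

Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18) says that a bounded set $V\subset\mathbb R^n$ can be covered by $\exp(C_0w^2/\varepsilon^2)$ balls of radius $\varepsilon$, where $w=\mathbb E\sup_{v\in V}\langle\xi,v\rangle$ and $\xi$ is standard Gaussian. For the image of the unit ball under $A$, we have $w=\mathbb E\|A^\top\xi\|\le\|A\|_F$. This proves (a).

For (b), let $\mathrm{proj}$ be the projection onto the unit ball, and define

$$F_i(v)=\mathrm{proj}\ \phi\big(\sqrt s\,A^iv/\|A^i\|_F\big).$$

Suppose $x$ satisfies (2) and $v$ is its normalized activation in layer $i-1$. The vector being projected then has norm at least one, so $F_i(v)$ is the normalized activation in layer $i$. Hence $v(x)=F_\ell\circ\dots\circ F_1(x/\|x\|)$.

Both $\phi$ and $\mathrm{proj}$ are 1-Lipschitz. By (a), $F_i$ maps any ball of radius $a$ into at most $e^{C_0t}$ balls of radius $a\sqrt{s/t}$, with centers in the unit ball. Apply this $\ell$ times. ∎

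### B.2 Proof of Lemma 4

Call $w$ *bad* if $\frac1T\sum_t\Gamma(\zeta_t,w)$ is at Kolmogorov distance more than $\varepsilon$ from its expectation.

Fix $w$. Take the quantiles of the expected law at the multiples of $1/\lceil2/\varepsilon\rceil$ in $(0,1)$, and consider the open and closed half-lines ending at them. There are at most $4/\varepsilon$ of these. If each receives its expected mass to within $\varepsilon/2$, monotonicity shows that $w$ is not bad. Hoeffding's inequality therefore gives

$$\Pr[w\text{ is bad}]\le8\varepsilon^{-1}e^{-T\varepsilon^2/2}.$$

By Fubini's theorem and Markov's inequality, with the stated probability the bad set has measure at most $\varepsilon^2e^{-H}$ under $\mathcal N(z_0,\sigma^2I)$. By Lemma 1(a), it then has measure at most $\varepsilon$ under $\mathcal N(z,\sigma^2I)$ for every admissible $z$. Good and bad vectors each contribute at most $\varepsilon$ to the distance between the mixtures. ∎

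### B.3 Proof of Theorem 4.1

*Step 1: sizes.* Since $\ell\ge1$ and $k\ge s$, we have $a_r^2\le s/t_r\le4^{-r}$. For every $x\in S$ it follows that

$$\|\delta_r\|\le\beta_r,\qquad \sigma_r^2\ge\tfrac12,\qquad \beta_r^2t_r\le16k,\qquad \|B(v(x)-p_R)\|\le\tfrac1{20}.\tag{5}$$

The prefix $(p_0,\dots,p_r)$ takes at most $e^{2C_0\ell t_r}$ values.

Every vector $p_R-p_r$ has norm at most $2a_0$. By Lemma 3(a), all the vectors $B(p_R-p_r)$ lie in a fixed collection of at most $e^{C_0k}$ balls, each of squared radius at most

$$4a_0^2q/k=4qs^\ell/k^{\ell+1}\le4k.\tag{6}$$

These balls depend on $B$. They are used only in the analysis.

*Step 2: hybrids.* For $0\le r\le R+1$, let $Q_r(x)$ be the law of $Y$ in Algorithm 1 when the entries with index below $r$ are chosen from their lists and the others are drawn afresh from their Gaussian laws. The decoder uses $Q_{R+1}(x)$.

In both $Q_r(x)$ and $Q_{r+1}(x)$, the vector $w=\sum_{i>r}Z_i\delta_i+\sigma_R\xi$ is independent of the entries with index at most $r$. Its law is

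$$\mathcal N\big(B(p_R-p_r),\ \sigma_r^2I\big),$$

and $\sigma_r$ depends only on the prefix $(p_0,\dots,p_r)$.

Condition on lists $0,\dots,r-1$, and fix a prefix. For a possible entry $\zeta$ of list $r$, let $\Gamma(\zeta,w)$ be the law of

$$\Psi_\omega\Big(\sum_{i\le r}Z_i\delta_i+w\Big)$$

when entry $r$ equals $\zeta$ and the earlier entries are uniform in their lists. Then $Q_{r+1}(x)$ is the mixture in Lemma 4 with $z=B(p_R-p_r)$, and $Q_r(x)$ is its expectation.

Apply that lemma to every prefix and every ball in (6), with $H=8k$ and $\varepsilon=1/(20(R+1))$. The probability of any failure is at most

$$8\varepsilon^{-3}\exp\big(2C_0\ell t_r+C_0k+8k-T_r\varepsilon^2/2\big)\le\frac1{2(R+1)},$$

provided $C_1$ is large enough. Summing over $r$, with probability at least $1/2$ over the lists, $Q_{R+1}(x)$ is within Kolmogorov distance $1/10$ of $Q_0(x)$ for all $x\in S$. Call such lists *good*. Goodness involves only finitely many conditions, one for each sequence $(p_0,\dots,p_R)$.

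*Step 3: accuracy.* The law $Q_0(x)$ is that of $\Psi_\omega(Bp_R+\xi)$ with fresh $\omega$. Since $v(x)$ is a unit vector, the noisy output in Definition 2 is distributed as

$$\kappa\,\|\phi(x^\ell)\|\,\Psi_\omega(Bv(x)+\xi).$$

By (5), the two Gaussian arguments are within total variation distance $1/40$.

So for good lists, $\kappa\|\phi(x^\ell)\|Y$ exceeds $f(x)+\gamma$ with probability at most $\frac14+\frac1{40}+\frac1{10}<\frac12$. The same bound holds for falling below $f(x)-\gamma$. Its median is therefore within $\gamma$ of $f(x)$, for every $x\in S$.

*Step 4: bits.* Divide each copy of $Z_r$ by $\tau_r$. The lists then form one sample from $\mathcal N(\theta,I)$, where by (5)

$$\|\theta\|^2\le T_0q+\sum_{r=0}^R T_r\,q\,\beta_r^2(2R+2)=O(\ell qkR^5).$$

The dimension of this sample and the numbers $\tau_r$ are known to the decoder. By Lemma 1(b), an index of $O(\ell qkR^5)$ bits into a helper string of standard Gaussian samples identifies good lists with probability at least $1/2$. ∎

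## C Complete Proofs for Section 5

### C.1 A criterion for stability

**Lemma 5.** Let the hidden layers have width at most $h$, and let $\Lambda\ge\max\{9,d,\ln h\}$. Suppose $\|A^i\|_F\le\Lambda$ for $i<d$ and $\|A^d\|_F\le\Lambda\sqrt h$. Suppose also that at $x$:

- $1\le\|x\|\le\Lambda$ and $1\le f(x)\le9$;
- each hidden layer has a pre-activation equal to $1$;
- every hidden pre-activation has absolute value at least $1/(\Lambda\sqrt h)$.

Then the three conditions of Definition 3 hold at $x$ for every $L\ge\Lambda^{3d+1}$.

*Proof.* For $i<d$ we have $1\le\|\phi(x^i)\|\le\|x^i\|\le\Lambda^d$. Also $\|J^{i,j}\|_F\le\Lambda^d\sqrt h$ for all $1\le i\le j$. Hence $c\le\Lambda^d$, and for $i<d$,

$$\mu_i\ge\Lambda^{-d-1},\qquad\mu_{i\to}\ge\Lambda^{-2d}h^{-1/2}.$$

For the scalar output layer, $\mu_d\ge\Lambda^{-d-1}h^{-1/2}$ and $\mu_{d\to}=1$.

For smoothness we show that no gate changes. Put $\varepsilon_0=1/(4d\Lambda^{2d+2}\sqrt h)$. Fix a set $I$ of noisy hidden layers, with noise matrices $\Delta^i$ and resulting pre-activations $\hat x^j$. For $i\in I$, a hidden layer $j\ge i$, and a row $a$ of $J^{i,j}$, the inequality

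$$|a\,\Delta^i\phi(\hat x^{i-1})|\le\varepsilon_0\|a\|\,\|A^i\|_F\|\phi(\hat x^{i-1})\|\tag{7}$$

fails with probability at most $2e^{-K\varepsilon_0^2/2}$, because $\Delta^i$ is independent of $\hat x^{i-1}$. Over all $I$ there are at most $2^dd^2h$ such inequalities, and $K\varepsilon_0^2\ge L^{12}$. So all of them hold with probability at least $7/8$.

On this event, we show by induction on $j<d$ that each coordinate of $\hat x^j-x^j$ is at most $1/(2\Lambda\sqrt h)$ in absolute value. If this holds below $j$, then no earlier gate changes and every earlier activation has norm at most $2\Lambda^d$. Therefore

$$\hat x^j-x^j=\sum_{i\in I,\ i\le j}J^{i,j}\Delta^i\phi(\hat x^{i-1}).$$

The rows of these Jacobians have norm at most $\Lambda^d$. By (7), each coordinate is at most $2d\Lambda^{2d+1}\varepsilon_0=1/(2\Lambda\sqrt h)$, as required.

Thus no gate changes, and the left side of the smoothness inequality is zero. ∎

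### C.2 Two constructions

For $w,z\in\{0,1\}^D$ let $\chi_w(z)=(-1)^{\langle w,z\rangle}$. For $a=0,\dots,D$ define

$$e_{w,a}(z)=\frac{\langle w,z\rangle-a+\frac12}{\sqrt N}.$$

Each of these numbers has absolute value at least $1/(2\sqrt N)$. Computing all of them from $(1,z)$, or from $(1,1+z_1,\dots,1+z_D)$, takes weights whose squares sum to $O(D^3)$.

Given signs $\epsilon_z$, put $\hat u_w=\frac1N\sum_z\chi_w(z)\epsilon_zu_z$. Fourier inversion and Parseval's identity give

$$\sum_w\chi_w(z)\hat u_w=\epsilon_zu_z,\qquad \sum_w\hat u_w[t]^2=1\quad(1\le t\le n).\tag{8}$$

In both constructions, each hidden layer also has one neuron that copies the constant $1$.

**Construction I (depth 2, any $n$ and $N$).** Let $H=\sqrt{2\ln(4Nn)}$. By Hoeffding's inequality and a union bound, some choice of signs $\epsilon_z$ gives $|\hat u_w[t]|\le H/\sqrt N$ for all $w,t$. Fix such signs.

The hidden layer has a neuron for each $w$, $a$ and $\sigma=\pm1$, with pre-activation

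$$P_{w,a,\sigma}=e_{w,a}(z)+\sigma\frac{\langle\hat u_w,y\rangle}{4Hn}.$$

The second term applies a weight vector of norm at most $1/(4\sqrt N)$ to the unit vector $y/\sqrt n$. Hence $\|A^1\|_F^2=O(D^3)$ and $|P_{w,a,\sigma}|\ge1/(4\sqrt N)$. The neuron is active exactly when $a\le\langle w,z\rangle$.

Let $\nu_0=1$ and $\nu_a=2(-1)^a$ for $a\ge1$, so that $\sum_{a\le j}\nu_a=(-1)^j$. The output is

$$5+8H\sum_{w,a,\sigma}\sigma\nu_a\phi(P_{w,a,\sigma})=5+\frac4n\sum_w\chi_w(z)\langle\hat u_w,y\rangle.$$

By (8), this equals (3). The squared output weights sum to $O(H^2DN)$.

**Construction II (depth $\ell+2$, with $\ell\ge1$).** Take powers of two $s_0\le n$, and set $N=n^{\ell+2}/s_0^\ell$. All signs $\epsilon_z$ equal $1$.

Each layer $i\le\ell$ carries the probe in $n$ neurons with the positive values

$$\frac{2+y_t}{\sqrt n}\Big(\frac{s_0}{n}\Big)^{i/2}.$$

The squares of the weights needed for this sum to at most $5s_0$ per layer. Layers $i<\ell$ also carry $1+z_1,\dots,1+z_D$. Layer $\ell$ instead has the neurons $e_{w,a}(z)$. These layers do not depend on the table, and each has squared Frobenius norm $O(s_0+D^3)$.

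Let $\lambda_0=2$ and $\lambda_a=8a(-1)^a$ for $a\ge1$. The power series

$$\sum_{a\ge0}\lambda_a\zeta^a=\frac{2(1-\zeta)^2}{(1+\zeta)^2},\qquad \sum_{j\ge0}\big(j+\tfrac12\big)\zeta^j=\frac{1+\zeta}{2(1-\zeta)^2}$$

have product $1/(1+\zeta)$. Comparing coefficients gives

$$\sum_{a=0}^D\lambda_a\phi(e_{w,a}(z))=\chi_w(z)/\sqrt N.\tag{9}$$

Layer $\ell+1$ has a neuron for each $t\le n$ and $\sigma,\sigma'=\pm1$, with pre-activation

$$P_{t,\sigma,\sigma'}=\frac1{\sqrt N}\Big(\sigma y_t+\sigma'\frac{u_z[t]}{2\sqrt n}\Big).$$

The first term uses weight $\sigma/\sqrt n$ on the $t$-th probe neuron and $-2\sigma/\sqrt N$ on the constant. By (8) and (9), the second term is obtained with weight $\sigma'\hat u_w[t]\lambda_a/(2\sqrt n)$ on $\phi(e_{w,a})$. Including the constant neuron, the squared Frobenius norm of this layer is

$$1+4+\frac{16n}{N}+\sum_{a=0}^D\lambda_a^2=O(D^3).$$

We have $|P_{t,\sigma,\sigma'}|\ge1/(2\sqrt N)$, and the neuron is active exactly when $\sigma=y_t$. The output is

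$$5+4\sqrt{N/n}\sum_{t,\sigma,\sigma'}\sigma\sigma'\phi(P_{t,\sigma,\sigma'})=5+\frac4n\sum_ty_tu_z[t],$$

which is (3). The squared output weights sum to $25+64N$.

### C.3 Proof of Theorem 5.1

For $\ell=0$ use Construction I with $N=n$. For $\ell\ge1$ use Construction II with $s_0=1$. In either case let $n$ be the largest power of two for which $4(D+1)N\le h$. Then $N=\Theta(h/\log h)$ and $n=N^{\alpha_\ell}$, and every layer has at most $h$ neurons.

Fill each hidden layer up to width $h$ with neurons that have pre-activation $-1/\sqrt h$ and zero outgoing weights. This adds at most $1$ to each squared Frobenius norm.

Every hidden pre-activation now has absolute value at least $1/(4\sqrt h)$. For large $h$, Lemma 5 applies at every point of $X$ with $\Lambda=\log^2h$ and $d=\ell+2$. It gives stability for all $L\ge\log^{6\ell+14}h$. ∎

*Remark.* These nets also meet AGNZ's original smoothness condition. Their Algorithm 1 guarantees inequality (7) with its own error parameter in place of $\varepsilon_0$. In the proof of their Lemma 3, that parameter is at most $\varepsilon\mu_{i\to}\le\varepsilon/\sqrt h$ in the hidden layers, and the failure probability is $\delta/(6d^2h^2m)$. Take $\varepsilon\le\varepsilon_0\sqrt h$, which is an inverse power of $\log h$. The same union bound shows that, with probability $1-\delta$, no gate changes on any given $m$ points of $X$.

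### C.4 Proof of Proposition 5.2

Let $P=\log^Cq$ with $C$ large. Round each parameter chosen below down to a power of two.

If $s\le\sqrt q$, then $k=(qs^\ell)^{1/(\ell+2)}$. Use Construction II with $s_0=s/P$ and $n=k/P$. Then $N=\Theta(q/P^2)$.

If $s>\sqrt q$, then $k=s$. Use Construction I with $n=s/P$ and $N=q/P^2$, preceded by $\ell$ layers that carry $1$, the numbers $1+z_j$, and the numbers $(2+y_t)/\sqrt n$. The vector $x(z,y)$ is recovered from these by a linear map of operator norm $O(\sqrt D)$, which we absorb into the next layer.

In both cases, for $i\le\ell$,

$$\|A^i\|_F^2=O(s/P+D^3),\qquad \|\phi(x^{i-1})\|^2=O(D),\qquad \|\phi(x^i)\|\ge1.$$

So (2) holds when $C$ is large enough.

The last two layers, viewed as a net with input $\phi(x^\ell)$, satisfy Lemma 5 with $h=4(D+1)N$ and $\Lambda=\log^3q$. Neither that lemma nor the proof of Lemma 2 uses the input dimension. These layers therefore have budget $N\log^{O(1)}q$ at accuracy $1/10$. The exponent is absolute, so this budget is at most $q$ for large $C$.

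The counting argument of Section 5, with $m=\infty$, now gives $\Omega(Nn)=\tilde\Omega(qk)$ bits. ∎

## D Complete Proof for Section 6

*Upper bound.* Let $b=b_\ell(h,L,\infty)$. Take a family of admissible nets whose pairwise supremum distances on $X$ exceed $1/2$. Each message serves at most one of them, so the family has at most $2^{b+1}$ members. Fix a maximal such family before sampling.

Every admissible $f$ is within $1/2$ of some member $g$. Hence

$$\mathrm{err}_0(f)\le\mathrm{err}_{1/2}(g),\qquad \widehat{\mathrm{err}}_{1/2}(g)\le\widehat{\mathrm{err}}_1(f).$$

Hoeffding's inequality, a union bound over the family, and Theorem 3.1 give the claim.

*Lower bound.* Use the nets of Theorem 5.1 and the threshold $\theta=8$. Put $r=\lfloor n/64\rfloor$. From the code (4), choose distinct words $u(a)$ for $a\in\{0,1\}^r$, and $r$ further words $u'_1,\dots,u'_r$.

Let the distribution be uniform on the $Nr$ points $x(z,u'_t)$, all labeled $-1$. The perturbation set of $x(z,u'_t)$ consists of the point itself and all $x(z,\pm u(a))$ with $a_t=1$.

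Given a sample of size at most $m_0=Nr/2$, define $a^z\in\{0,1\}^r$ by setting $a^z_t=0$ exactly when $x(z,u'_t)$ was sampled. Take the net with table $u_z=u(a^z)$.

The perturbation set of a sampled point contains neither of the probes $\pm u_z$. So $f\le6$ throughout that set, and $\widehat{\mathrm{err}}_1(f)=0$. The perturbation set of an unsampled point contains $x(z,\epsilon_zu_z)$, where $f=9$. At least half of the points are unsampled, so $\mathrm{err}_0(f)\ge1/2$. ∎
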